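\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{A Critical Horizon for the Path-Dependent HJB Equation\\
with Point Delays in the Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
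Saporito introduced a Hamilton--Jacobi--Bellman equation for problems whose
coefficients depend on the path of the control, and proved a verification
theorem for it. We ask when the value functional satisfies this equation. We
consider finitely many point delays in the control, a compact control set,
uncontrolled volatility, and bounded, uniformly continuous coefficients that
are smooth in the state. The answer is governed by a critical horizon $L_*$
that depends only on the delays. It is infinite exactly when the delays are
commensurate, and equals $\tau_1+\tau_2$ for two incommensurate delays. When
the time to maturity is less than $L_*$, the equation holds at every state, in
a Dini sense that is the classical one wherever the value functional is smooth.
For every horizon greater than $L_*$, we construct a problem with finitely many
control values whose value functional is affine on an open set, and for which
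the equation reads $1=0$ at the zero history. In a second problem, with control
set $[0,1]$ and $C^\infty$ data, the equation fails on an open dense set of
control histories whenever the time to maturity exceeds $L_*$.
\end{abstract}

\section{Introduction}

In Markovian stochastic control, the value function and the
Hamilton--Jacobi--Bellman (HJB) equation are linked in two directions. The
Verification Theorem identifies a smooth solution with the value function. The
Dynamic Programming Principle (DPP) shows that the value function satisfies the
equation wherever it is smooth. The second direction needs neither convexity
nor the existence of an optimal control, and it is the starting point of the
theory of viscosity solutions.

Using the functional It\^o calculus of \cite{dupire,cont}, Saporito
\cite{saporito} extended the DPP and the Verification Theorem to coefficients
that depend on the whole path of the control. His equation is meant for very
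general path-dependence, with point delays as the leading example, and he
proposes the existence of viscosity solutions as a topic for further work. The
purpose of this paper is to find how far the second direction extends to his
equation. We study the dynamics and cost
\begin{align}
dx_s&=b(s,x_s,\vec\al_s)\,ds+\sigma(s,x_s)\,dw_s,\qquad x_t=y,\label{eq:sde}\\
J(t,y,\al)&=\bE\Big[g(x_T)+\int_t^T f(s,x_s,\vec\al_s)\,ds\Big],\label{eq:cost}
\end{align}
where $\vec\al_s=(\al_s,\al_{s-\tau_1},\dots,\al_{s-\tau_m})$ and
$0<\tau_1<\dots<\tau_m$. A good illustration is the problem of minimizing
\begin{equation}\label{eq:quadratic}
\int_t^T \al_s\big(\al_{s-1}+\al_{s-\sqrt2}\big)\,ds,\qquad \al_s\in[-1,1].
\end{equation}
We will see that, at the zero history, its value functional satisfies the HJB
equation in the Dini sense if and only if $T-t<1+\sqrt2$.

Our main contribution is that every family of delays has such a threshold
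$L_*$. Under the regularity assumptions of Section~\ref{sec:control}, we prove
the following.
\begin{itemize}
\item If $T-t<L_*$, the equation holds in the Dini sense for all data and at
every state (Theorem~\ref{thm:below}).
\item If $T>L_*$, there is a problem with a finite control set whose value
functional is smooth on an open set and violates the equation at points of that
set (Theorem~\ref{thm:above}). No change of the Hamiltonian that is local in
time removes this defect (Corollary~\ref{cor:norepair}).
\item If $T>L_*$, there is a single problem with $C^\infty$ data and control
set $[0,1]$ for which the equation fails on an open dense set of histories at
every time $t<T-L_*$ (Theorem~\ref{thm:dense}).
\end{itemize}

The equation tests only controls that are constant for a short time. Above
$L_*$, the delays connect arbitrarily close instants through long chains of
future instants. Holding the control constant for a time $\delta$ then has a
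cost of order $\delta$, whichever constant is used.

Viscosity solutions for path-dependence in the state are studied in
\cite{cosso,zhou}. The infinite-dimensional approach of
\cite{gozzimarinelli,gozzimasiero} treats delayed controls that enter the
dynamics linearly. For point delays that enter additively, we show that the
defect never occurs. A viscosity formulation of Saporito's equation, for games,
is proposed in \cite{moon}. It assumes Lipschitz continuity in Dupire's metric,
which excludes point delays.

The closest earlier work concerns the relaxation of deterministic problems with
nonadditively coupled delays \cite{rv,wz,rwz}. The distinction between
commensurate and incommensurate delays is classical there. In particular,
Stepanov \cite{stepanov} showed that ordinary convexification requires a
non-ergodicity property of the shifts. The maximum principle, in contrast,
remains valid for incommensurate delays \cite{bv}. We take from this literature
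the idea of following the orbits of the shifts, and from \cite{guinn} the idea
of treating a finite orbit as one vector of controls. To our knowledge, the
validity of the HJB equation for these problems has not been determined before.

The introduction ends with the notation we need from functional It\^o calculus.
Section~\ref{sec:control} sets up the problem and defines $L_*$.
Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the
threshold, and example \eqref{eq:quadratic} is analyzed in
Section~\ref{sec:quadratic}.

\subsection{Notation from Functional It\^o Calculus}

The control set $\cA$ is a compact subset of a Euclidean space and contains
$0$. A \emph{history} $Z_t$ is a c\`adl\`ag path $(z_s)_{s\in[0,t]}$ in $\cA$.
As in \cite{saporito}, all paths are zero at negative times. The flat extension
$Z_{t,\delta}$ keeps the value $z_t$ on $[t,t+\delta]$. The bumped path
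$Z_t[a]$ has its last value $z_t$ replaced by $a$. The time derivative of a
functional is
\[
\Delta_tV(t,y,Z_t)=\lim_{\delta\downarrow0}
\frac{V(t+\delta,y,Z_{t,\delta})-V(t,y,Z_t)}{\delta},
\]
and Dupire's metric is $d_\Lambda(Z_t,Z'_s)=\|Z_{t,s-t}-Z'_s\|_\infty+s-t$ for
$s\ge t$. Finally, $Z_t\otimes\al$ is the path equal to $Z_t$ before time $t$
and to $\al$ from time $t$ on.

\section{Main results}

\subsection{Stochastic Control with Point Delays}\label{sec:control}

The state takes values in $\bR^n$. We assume throughout that
\begin{itemize}
\item $b$, $\sigma$ and $f$ are bounded and uniformly continuous;
\item $b$, $\sigma$, $f$ and $g$ have bounded continuous first and second
derivatives in $x$.
\end{itemize}
No ellipticity or convexity is required. We write $\varpi$ for a bounded
modulus of continuity of $b$ and $f$.

Let $w$ be the coordinate process on Wiener space and $(\cF_s)$ its natural
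filtration. The set $\bA$ of admissible controls consists of the adapted
c\`adl\`ag processes with values in $\cA$. Augmenting the filtration would not
change any value below, because adapted step controls are dense for convergence
in measure. The value functional is
\[
V(t,y,Z_t)=\inf_{\al\in\bA}J(t,y,Z_t\otimes\al).
\]
For \eqref{eq:sde}--\eqref{eq:cost}, the HJB equation of \cite{saporito} is
\begin{equation}\label{eq:hjb}
\inf_{a\in\cA}\Big\{\Delta_tV(t,y,Z_t[a])
+\tfrac12\operatorname{tr}\big(\sigma\sigma^T\partial_{xx}V\big)
+b\cdot\partial_xV+f\Big\}=0,
\end{equation}
where $b$ and $f$ are evaluated at $(t,y,a,z_{t-\tau_1},\dots,z_{t-\tau_m})$.

We use two standard facts.
\begin{itemize}
\item[(S)] \emph{Stability.} Let $x$ and $x'$ be controlled trajectories driven
by the same noise after time $u$. Suppose that, after $u$, their control
vectors differ only on a deterministic set of times $E$, and there by at most
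$\kappa$. By the Burkholder--Davis--Gundy and Gronwall inequalities, their
expected costs after $u$ differ by at most
$C(\|x_u-x'_u\|_{L^2}+|E|\varpi(\kappa))$.
\item[(F)] \emph{Freezing.} Split the Brownian path into its part $\omega'$ up
to time $u$ and its later increments $\omega''$. Fixing $\omega'$ in an
admissible control gives an admissible control that depends only on $\omega''$.
Its cost from $(u,x_u(\omega'))$ is the conditional remaining cost of the
original control; see \cite{ctt}.
\end{itemize}

Since $V$ need not be differentiable, we give \eqref{eq:hjb} a meaning at every
state.

\begin{definition}[Residual]
Let $V^{a,\delta}(t,y,Z_t)$ be the infimum of $J(t,y,Z_t\otimes\al)$ over the
controls $\al\in\bA$ that equal $a$ on $[t,t+\delta)$. For $t<T$, set
\[
\cR(t,y,Z_t)=\inf_{a\in\cA}\ \liminf_{\delta\downarrow0}
\frac{V^{a,\delta}(t,y,Z_t)-V(t,y,Z_t)}{\delta}\ \ge 0 .
\]
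Equation \eqref{eq:hjb} holds \emph{in the Dini sense} at a state if $\cR=0$
there.
\end{definition}

We call $V$ \emph{smooth at} $(t,y,Z_t)$ if, for each $a\in\cA$, the function
$v^a(s,x)=V(s,x,(Z_t\otimes a)_s)$ is $C^{1,2}$ near $(t,y)$ in
$[t,T]\times\bR^n$. This holds at every state if $V$ belongs to the class
$\mathbb C^{1,2}$ of \cite{saporito}.

\begin{lemma}[Consistency]\label{lem:consistency}
If $V$ is smooth at $(t,y,Z_t)$, then $\cR(t,y,Z_t)$ equals the left-hand side
of \eqref{eq:hjb}.
\end{lemma}

\begin{proof}
Let $x$ be driven by $\al=Z_t\otimes a$. We have the dynamic programming
identity
\[
V^{a,\delta}(t,y,Z_t)=\bE\Big[v^a(t+\delta,x_{t+\delta})
+\int_t^{t+\delta}f(s,x_s,\vec\al_s)\,ds\Big].
\]
Indeed, (F) gives the inequality $\ge$. It also shows that near-optimal
controls at time $t+\delta$ can be chosen to depend only on later increments.
Choose one for a point in each cell of a fine countable Borel partition of
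$\bR^n$, and use it when $x_{t+\delta}$ falls in that cell. By (S), this gives
the inequality $\le$.

Now $v^a(t,\cdot)=V(t,\cdot,Z_t)$, the function $v^a$ has linear growth, and
$x$ leaves a fixed neighborhood of $y$ before $t+\delta$ with probability
smaller than any power of $\delta$. By right-continuity,
$\vec\al_s\to(a,z_{t-\tau_1},\dots,z_{t-\tau_m})$ as $s\downarrow t$. It\^o's
formula therefore shows that $(V^{a,\delta}-V)/\delta$ converges to the
expression in braces in \eqref{eq:hjb}.
\end{proof}

\begin{definition}[Critical Horizon]
A \emph{walk} is a finite sequence of real numbers whose increments belong to
$\{\pm\tau_1,\dots,\pm\tau_m\}$. Let $O(L)$ be the set of points that can be
reached from $0$ by a walk contained in $[0,L)$. These sets increase with $L$,
and we define
\[
L_*=\sup\{L>0:\ O(L)\text{ is finite}\}\in[\tau_1,\infty].
\]
\end{definition}

\begin{lemma}\label{lem:critical}
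If all ratios $\tau_i/\tau_j$ are rational, then $L_*=\infty$. If
$\tau_i/\tau_j$ is irrational, then $L_*\le\tau_i+\tau_j$, with equality when
$m=2$.
\end{lemma}

\begin{proof}
In the first case $O(L)$ is a bounded subset of a discrete group. In the
second, let $R$ be addition of $\tau_i$ modulo $\tau_i+\tau_j$. The steps of
length $\tau_i$ or $\tau_j$ inside $[0,\tau_i+\tau_j)$ are exactly the pairs
$\{u,Ru\}$. Since $R$ is an irrational rotation, $O(\tau_i+\tau_j)$ is
infinite. If $m=2$ and $L<\tau_1+\tau_2$, both the forward and the backward
orbit of $0$ meet $[L,\tau_1+\tau_2)$, so $O(L)$ is finite.
\end{proof}

The value $\tau_1+\tau_2$ is the one in the periodicity theorem of Fine and
Wilf \cite{fw}. Related thresholds appear in circle percolation \cite{mn}.

\subsection{The HJB Equation Below the Critical Horizon}\label{sec:below}

Put $\tau_0=0$. We say that the delays \emph{enter additively} if
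$b=\sum_{i=0}^m b_i(s,x,\al_{s-\tau_i})$ and
$f=\sum_{i=0}^m f_i(s,x,\al_{s-\tau_i})$, with summands that satisfy our
assumptions.

\begin{theorem}[Validity of the Equation]\label{thm:below}
Let $t<T$. Suppose that $O(T-t)$ is finite, as it is when $T-t<L_*$, or that
the delays enter additively. Then, for every $y$ and $Z_t$,
\begin{equation}\label{eq:limit}
\lim_{\delta\downarrow0}\ \inf_{a\in\cA}
\frac{V^{a,\delta}(t,y,Z_t)-V(t,y,Z_t)}{\delta}=0,
\end{equation}
and $\cR(t,y,Z_t)=0$. In particular, \eqref{eq:hjb} holds classically at each
such state where $V$ is smooth.
\end{theorem}

\begin{proof}
Fix $(t,y,Z_t)$. All controls are concatenated with $Z_t$, and we abbreviate
their cost to $J(\al)$. All constants and error terms below are uniform over
controls.

\emph{Step 1: spike variations.} We use a pathwise form of the usual expansion;
compare \cite{yz}. Let $\al,\beta\in\bA$ have states $x,x'$, and suppose that
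$\vec\al=\vec\beta$ on $[t,T)$ outside a deterministic set $E$. Then
$\|\sup_s|x'_s-x_s|\|_{L^4}\le C|E|$. Evaluate all derivatives along
$(s,x_s,\vec\al_s)$, write $\sigma^j$ for the columns of $\sigma$, and define
\begin{gather*}
d\Psi_s=\partial_xb\,\Psi_s\,ds+\sum_j\partial_x\sigma^j\,\Psi_s\,dw^j_s,
\qquad\Psi_t=\mathrm{Id},\\
\chi_s=\Psi_s\int_t^s\Psi_u^{-1}
\big(b(u,x_u,\vec\beta_u)-b(u,x_u,\vec\al_u)\big)\,du .
\end{gather*}
The difference $x'-x-\chi$ solves the linearized equation with a drift forcing
bounded by $C(|x'-x|^2+\mathbf 1_E|x'-x|)$ and a diffusion forcing bounded by
$C|x'-x|^2$. Its supremum thus has $L^2$ norm at most $C|E|^2$. Taylor's
formula and Fubini's theorem give
\begin{equation}\label{eq:spike}
J(\beta)-J(\al)=\bE\int_E\big(h_s(\vec\beta_s)-h_s(\vec\al_s)\big)\,ds+O(|E|^2),
\end{equation}
where
\[
h_s(\vec a)=P_s\,b(s,x_s,\vec a)+f(s,x_s,\vec a),\qquad
P_s=\Big(\partial_xg(x_T)\Psi_T+\int_s^T\partial_xf\,\Psi_u\,du\Big)\Psi_s^{-1}.
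\]
The row vector $P_s$ depends on $\al$ but not on $\beta$. It is not adapted,
which will not matter. Moment estimates for $\Psi$ and $\Psi^{-1}$ give
\begin{equation}\label{eq:holder}
\|P_s\|_{L^2}\le C,\qquad
\|P_s-P_u\|_{L^2}+\|x_s-x_u\|_{L^2}\le C|s-u|^{1/2}.
\end{equation}

\emph{Step 2: reduction to finitely many windows.} Suppose first that
$K=O(T-t)$ is finite. Take $\delta<1$ so small that the windows
$[t+p,t+p+\delta)$, $p\in K$, are disjoint subsets of $[t,T)$, and that
$p-\tau_i+\delta<0$ whenever $p\in K$ and $p-\tau_i<0$. Let $\beta$ agree with
$\al$ outside the union $E$ of the windows.

If $s<T$ and $s-\tau_i$ lies in the window of $p$, then $p+\tau_i\in K$ and
$s\in E$. Hence $\vec\beta=\vec\al$ on $[t,T)\setminus E$. Next let $s=t+p+u$
with $0\le u<\delta$. Each entry of $\vec\beta_s$ is either $\beta_{t+q+u}$
with $q=p-\tau_i\in K$, or $z_{t+q+u}$ with $q=p-\tau_i<0$. In the latter case
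it tends to $z_{t+q}$ as $\delta\downarrow0$. Define a random continuous
function on $\cA^K$ by
\[
\Phi\big((a_p)_{p\in K}\big)
=\sum_{p\in K}h_{t+p}(a_p,a_{p-\tau_1},\dots,a_{p-\tau_m}),
\qquad a_q:=z_{t+q}\ \text{ for }q<0,
\]
and write $\al[u]=(\al_{t+p+u})_{p\in K}$. By \eqref{eq:spike},
\eqref{eq:holder} and uniform continuity, $\bE\sup|\Phi|\le C$ and
\begin{equation}\label{eq:folded}
J(\beta)-J(\al)=\int_0^\delta
\bE\big[\Phi(\beta[u])-\Phi(\al[u])\big]\,du+o(\delta).
\end{equation}

If the delays enter additively, take $K=\{0\}$ instead, so that $\beta=\al$
outside $[t,t+\delta)$. Now $h_s(\vec a)=\sum_i h^i_s(a_i)$. Applying
\eqref{eq:spike} with $E=[t,T)\cap\bigcup_i[t+\tau_i,t+\tau_i+\delta)$ gives
\eqref{eq:folded} with $\Phi(a)=\sum_{i:\,t+\tau_i<T}h^i_{t+\tau_i}(a)$. The
rest of the proof covers both cases.

\emph{Step 3: constant controls in the windows.} For small $u>0$, let
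\[
\mu(u)=\inf\big\{\bE\,\Phi(\xi):\ \xi_p\text{ is $\cA$-valued and
$\cF_{t+p+u}$-measurable for each }p\in K\big\}.
\]
This function is nonincreasing and bounded by $C$. Moreover,
$\bE\,\Phi(\al[u])\ge\mu(\delta)$ for $u<\delta$. Set $\eta=\delta^3$ and
choose $\xi$ admissible for $\mu(\eta)$ with
$\bE\,\Phi(\xi)\le\mu(\eta)+\delta$. Let $\beta$ equal $\xi_p$ on
$[t+p+\eta,t+p+\delta)$ for each $p\in K$, and $\al$ elsewhere. Then
$\beta\in\bA$, and \eqref{eq:folded} gives
\[
J(\beta)\le J(\al)+\delta\big(\mu(\delta^3)-\mu(\delta)\big)+o(\delta).
\]

\emph{Step 4: a deterministic first value.} Split the Brownian path at
$t+\eta$, and let $\bar\omega'$ be an independent copy of $\omega'$. For fixed
$\bar\omega'$, let $\bar\beta$ equal $\xi_0(\bar\omega')$ on $[t,t+\eta)$ and
$\beta(\bar\omega',\omega'')$ afterwards. By (F), this is an admissible
control. It equals a deterministic constant on $[t,t+\delta)$.

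Compare $\bar\beta$ driven by $(\omega',\omega'')$ with $\beta$ driven by
$(\bar\omega',\omega'')$. At time $t+\eta$ both states are within $C\sqrt\eta$
of $y$ in $L^2$. Afterwards the noise is the same, and the control vectors
differ on a deterministic set of measure at most $m\eta$. By (S), the average
of $J(\bar\beta)$ over $\bar\omega'$ is at most $J(\beta)+C\delta^{3/2}$. Thus
\begin{equation}\label{eq:almost}
\inf_{a\in\cA}V^{a,\delta}\le
J(\al)+\delta\big(\mu(\delta^3)-\mu(\delta)\big)+o(\delta).
\end{equation}

\emph{Step 5: passage to the limit.} Apply \eqref{eq:almost} along a minimizing
sequence of controls. By Helly's theorem, the corresponding functions $\mu$
converge pointwise, along a subsequence, to a bounded nonincreasing function
$\mu_\infty$. Since the error term is uniform,
\[
0\le\inf_{a\in\cA}\frac{V^{a,\delta}-V}{\delta}
\le\mu_\infty(\delta^3)-\mu_\infty(\delta)+o(1).
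\]
The function $\mu_\infty$ has a finite limit at $0+$, so \eqref{eq:limit}
follows. Finally, (S) gives
$|V^{a,\delta}-V^{a',\delta}|\le C\delta\,\varpi(|a-a'|)$. Any limit point $a$,
as $\delta\downarrow0$, of minimizers in \eqref{eq:limit} therefore satisfies
$\liminf_{\delta\downarrow0}(V^{a,\delta}-V)/\delta=0$.
\end{proof}

\subsection{The HJB Equation Above the Critical Horizon}\label{sec:above}

In the remaining results $n=1$, $b=0$, $\sigma=1$, $g=0$, and $f$ does not
depend on $x$. The cost is then a deterministic function of the control path,
so it suffices to optimize over deterministic controls.

For $\eps>0$, let $U_\eps$ be the set of states $(t,y,Z_t)$ with $t<\eps$ such
that, for some $r\in[0,t]$, the history is zero on $[0,r)$ and constant on
$[r,t]$. When $\cA$ is finite, the histories close to $Z_t$ in $d_\Lambda$ are
flat extensions or restrictions of $Z_t$, so $U_\eps$ is open. It contains the
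zero histories of length less than $\eps$ together with all their bumps.

\begin{theorem}[A Smooth Counterexample]\label{thm:above}
Let $T>L_*$. There are a finite set $\cA\subset\bR$, constants $\eps>0$ and
$c$, and a running cost $f(s,\vec a)$, smooth in $s$ and zero for $s\le\eps$,
such that
\[
V(t,y,Z_t)=c+t\qquad\text{on }U_\eps .
\]
At the zero history and for every $t<\eps$, the functional $V$ is thus smooth
and the left-hand side of \eqref{eq:hjb} equals $1$. If $m=2$, five control
values suffice.
\end{theorem}

The proof uses two lemmas. The first extracts two incommensurate shifts from
the delays.

\begin{lemma}\label{lem:walks}
Let $T>L_*$. There are $\gamma_1,\gamma_2>0$ with irrational ratio and walks
$0=p^i_0,p^i_1,\dots,p^i_{\ell_i}=\gamma_i$, for $i=1,2$, such that
\[
0<p^1_j<T-\gamma_2,\qquad 0<p^2_j<T-\gamma_1\qquad(j\ge1).
\]
If $m=2$, one can take $\ell_1=\ell_2=1$.
\end{lemma}

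\begin{proof}
If $m=2$, take $\gamma_i=\tau_i$ and use Lemma~\ref{lem:critical}. In general,
fix $L\in(L_*,T)$. Some interval of length less than $(T-L)/2$ contains
infinitely many points of $O(L)$. Their differences generate a subgroup of
$\sum_i\tau_i\bZ$ which is finitely generated and not discrete. It cannot have
rank one. Hence two positive differences $\gamma_1,\gamma_2<(T-L)/2$ have
irrational ratio.

For $\gamma=\gamma_i$, there is a walk $q_0,\dots,q_\ell=q_0+\gamma$ in
$[0,L)$. We rotate it as in the cycle lemma \cite{dm}. Set
$q_{j+\ell}=q_j+\gamma$, let $k$ be the last index in $\{0,\dots,\ell-1\}$ at
which $q$ is minimal, and put $p_j=q_{k+j}-q_k$. Then $p_\ell=\gamma$ and
$0<p_j<L+\gamma$ for $1\le j\le\ell$. This suffices because
$L+\gamma_1+\gamma_2<T$.
\end{proof}

Fix such walks. Choose $\eps\in(0,\tau_1)$ so that, for all $j\ge1$,
\begin{equation}\label{eq:eps}
2\eps\le p^1_j<T-\gamma_2-3\eps,\qquad 2\eps\le p^2_j<T-\gamma_1-3\eps .
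\end{equation}
Choose smooth functions $\rho_1,\rho_2\ge0$ such that
\begin{align*}
&\operatorname{supp}\rho_1\subset[-\eps,\gamma_2+3\eps],
&&\rho_1=1\ \text{ on }[0,\gamma_2+2\eps],\\
&\operatorname{supp}\rho_2\subset[\eps,\gamma_1+2\eps],
&&\textstyle\sum_{k\in\bZ}\rho_2(u+k\gamma_1)=1\ \text{ for all }u.
\end{align*}
For $\rho_2$, convolve $\mathbf 1_{[\eps,\eps+\gamma_1)}$ with a smooth
probability density supported in $[0,\eps]$. Put $c=\int_{-\eps}^0\rho_1$.

Let $G=(\bZ/2\bZ)^2$, with generators $e_1,e_2$, and add a blank symbol to form
$G_*=G\cup\{*\}$. For $a\in G_*$, put $\bar a=a$ if $a\in G$, and let $\bar a$
be the identity of $G$ if $a=*$. Define
\[
D_1(a,a')=\begin{cases}1,&a=*,\\ 0,&a\in G\text{ and }a'=a+e_1,\\
2,&\text{otherwise,}\end{cases}
\qquad
D_2(a,a')=\mathbf 1\{\bar a'\ne\bar a+e_2\}.
\]
For a measurable $\beta:\bR\to G_*$, set
\[
\cE(\beta)=\sum_{i=1,2}\int\rho_i(u)\,D_i(\beta_u,\beta_{u+\gamma_i})\,du .
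\]

\begin{lemma}[The Cost of a Constant Piece]\label{lem:energy}
Let $0\le r\le\eps$, and consider measurable functions $\beta$ equal to $*$ on
$(-\infty,r)$.
\begin{itemize}
\item[(i)] If $\beta$ is constant on a possibly empty interval
$I=[r_1,r_2)\subset[r,\eps)$, then $\cE(\beta)\ge c+r+|I|$.
\item[(ii)] Let $r\le t\le\eps$ and $a\in G_*$. The infimum of $\cE$ over the
right-continuous step functions $\beta$ equal to $a$ on $[r,t)$ is $c+t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The values $u<r$ contribute $c+r$ to the first integral. If $\beta=*$ on
$I$, the values $u\in I$ contribute a further $|I|$. So assume that $I$ is
nonempty and $\beta=a\in G$ on $I$.

Let $R$ be the rotation by $\gamma_2$ of the circle
$\mathbb T=\bR/\gamma_1\bZ$. Since $\eps<\gamma_1$, we may regard $I$ as an arc
of $\mathbb T$. The \emph{column} of $\theta\in\mathbb T$ is the nonempty set
of its representatives in $[r,\gamma_1+\gamma_2+2\eps)$. Let $S_1(\theta)$ be
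the sum of $D_1(\beta_v,\beta_{v+\gamma_1})$ over the pairs of consecutive
points of this column, and let
\[
S_2(\theta)=\sum_{v\equiv\theta}\rho_2(v)D_2(\beta_v,\beta_{v+\gamma_2}),
\qquad F=\tfrac12S_1+\tfrac12S_1\circ R+S_2 .
\]
By the choice of $\rho_1$, we have $\cE(\beta)\ge c+r+\int_{\mathbb T}F$. We
record two observations.
\begin{itemize}
\item[(a)] The function $S_1$ takes values in the nonnegative integers, and it
never equals $1$ on $I$. Indeed, a point of $I$ is the lowest point of its
column and carries a symbol of $G$. Going up the column, the first nonzero term
therefore equals $2$.
\item[(b)] If $S_1(\theta)=0$, the restriction of $\bar\beta$ to the column
extends uniquely to a function $\phi$ on $\theta+\gamma_1\bZ$ with
$\phi(v+\gamma_1)=\phi(v)+e_1$. If also $S_1(R\theta)=0$, then
$\phi(v+\gamma_2)-\phi(v)$ is the same for all $v\equiv\theta$. Whenever
$\rho_2(v)>0$, both $v$ and $v+\gamma_2$ belong to their columns. Hence
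$S_2(\theta)=0$ if this difference is $e_2$, and $S_2(\theta)=1$ otherwise.
\end{itemize}

For $u\in I$, let $N=N(u)\ge1$ be its first return time to $I$ under $R$. Write
$u'=u+N\gamma_2-k\gamma_1\in I$ with $k\in\bZ$. We claim that
\begin{equation}\label{eq:return}
\sum_{j=0}^{N-1}F(R^ju)\ge1 .
\end{equation}
Suppose not. By (a), $S_1(R^ju)=0$ for $0\le j\le N$. By (b), $S_2(R^ju)=0$ for
$0\le j<N$, and so
\[
a=\phi(u')=\phi(u)+Ne_2-ke_1=a+Ne_2-ke_1 .
\]
Thus $N$ and $k$ are both even. But then the midpoint $(u+u')/2$, which lies in
$I$, represents $R^{N/2}u$. This contradicts the minimality of $N$.

The sets $R^j\{u\in I:N(u)>j\}$, $j\ge0$, partition $\mathbb T$; this is the
Kakutani tower over $I$. Integrating \eqref{eq:return} over $I$ gives
$\int_{\mathbb T}F\ge|I|$.

(ii) The lower bound is (i). For the upper bound, suppose first that $a\in G$
and $I=[r,t)$ is nonempty. Write each $v\in\bR$ as $u+k\gamma_1+j\gamma_2$ with
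$u\in I$, $k\in\bZ$ and the integer $j\ge0$ minimal. Put
$\phi(v)=a+ke_1+je_2$. Finitely many of the arcs $R^jI$ cover $\mathbb T$, so
$j$ is bounded and $\phi$ is a right-continuous step function. It equals $a$ on
$I$ and satisfies $\phi(v+\gamma_1)=\phi(v)+e_1$ everywhere. It also satisfies
$\phi(v+\gamma_2)=\phi(v)+e_2$ unless $v+\gamma_2\in I+\gamma_1\bZ$. Taking
$\beta=\phi$ on $[r,\infty)$ gives $\cE(\beta)\le c+r+|I|=c+t$.

If $a=*$ or $r=t$, construct $\phi$ from any element of $G$ and an arbitrarily
short interval $I$. Take $\beta=*$ before $t$ and $\beta=\phi$ afterwards. Then
$\cE(\beta)\le c+t+|I|$.
\end{proof}

The parity argument for \eqref{eq:return} can also be read off from the
classical description of the return times of a rotation \cite{slater}.

\begin{proof}[Proof of Theorem~\ref{thm:above}]
We realize $\cE$ with the given delays by copying symbols along the two walks.
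A control value consists of a main coordinate $\beta\in G_*$ and auxiliary
coordinates $\beta^{i,j}\in G_*$ for $i=1,2$ and $1\le j<\ell_i$. Identify this
finite set with a set $\cA\subset\bR$ so that the all-blank value is $0$. When
$m=2$ there are no auxiliary coordinates, and $|\cA|=5$.

Write $\beta^{i,0}=\beta^{i,\ell_i}=\beta$. Let $D_{i,\ell_i}=D_i$, and let
$D_{i,j}(a,a')=2\cdot\mathbf 1\{a\ne a'\}$ for $j<\ell_i$. Consider
\begin{equation}\label{eq:total}
\sum_{i=1,2}\ \sum_{j=1}^{\ell_i}\int\rho_i(u)\,
D_{i,j}\Big(\beta^{i,j-1}_{u+p^i_{j-1}},\ \beta^{i,j}_{u+p^i_j}\Big)\,du .
\end{equation}
In each term substitute $s=u+\max(p^i_{j-1},p^i_j)$. Since $|p^i_j-p^i_{j-1}|$
is one of the delays, \eqref{eq:total} equals $\int f(s,\vec\al_s)\,ds$ for a
function of the form
\begin{equation}\label{eq:pair}
f(s,\vec a)=\sum_{k=1}^m f^{k}(s,a_0,a_k)
\end{equation}
that is smooth in $s$. By \eqref{eq:eps}, it vanishes unless $\eps<s<T$. So
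\eqref{eq:total} is the cost from any starting time $t\le\eps$.

For each $i$ and $u$, the sum over $j$ of the terms $D_{i,j}$ is at least
$D_i(\beta_u,\beta_{u+\gamma_i})$. Indeed, equality holds if all terms with
$j<\ell_i$ vanish, and otherwise the sum is at least $2\ge D_i$. Hence
\eqref{eq:total} is at least $\cE(\beta)$. Auxiliary coordinates occur in
\eqref{eq:total} only at times $u+p^i_j\ge\eps$, so the history does not
constrain them. The choice $\beta^{i,j}_v=\beta_{v-p^i_j}$ for $v\ge t$ gives
equality.

Lemma~\ref{lem:energy} now yields $V=c+t$ on $U_\eps$. At the zero history we
have $\Delta_tV(t,y,Z_t[a])=1$ for every $a\in\cA$, while $\partial_xV$,
$\partial_{xx}V$ and $f$ vanish.
\end{proof}

\begin{corollary}[No Local Correction]\label{cor:norepair}
Let $T>L_*$, and let $\cA$ and $\eps$ be as in Theorem~\ref{thm:above}. Fix
$t<\eps$, $y\in\bR$ and the zero history. Consider any equation at this state
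of the form
\[
\mathcal H\big((\Delta_tV(t,y,Z_t[a]))_{a\in\cA},\ \partial_xV,\
\partial_{xx}V\big)=0,
\]
where $\mathcal H$ may depend on the delays, on $T$, on $g$, and on the
restrictions of $b,\sigma,f$ to times in $[0,\eps)$. Suppose that $\mathcal H$
strictly increases when the same positive constant is added to all the time
derivatives. Then some value functional that is smooth at this state violates
the equation.
\end{corollary}

\begin{proof}
The running costs $\lambda f$, for $\lambda\ge0$, all lead to the same
$\mathcal H$. Their value functionals equal $\lambda(c+t)$ on $U_\eps$. The
equation can hold for at most one $\lambda$.
\end{proof}

\begin{remark}
At the zero history, \eqref{eq:hjb} involves $V$ only on the open set $U_\eps$,
where $V$ is affine. Hence $V$ is not a solution in any generalized sense that
reduces to \eqref{eq:hjb} at points of smoothness. Testing with $k$ constant
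pieces on $[t,t+\delta)$ does not help either: by Lemma~\ref{lem:energy}(i),
the loss is still at least $\delta/k$. The Verification Theorem of
\cite{saporito} is not contradicted, since it assumes a solution. What fails is
its converse.
\end{remark}

\begin{remark}
The delays may be placed in the dynamics instead. With drift $f$, unit
volatility, no running cost and $g(x)=x$, the value functional is $y+c+t$ on
$U_\eps$, and \eqref{eq:hjb} fails in the same way.
\end{remark}

\begin{remark}
Failures are much easier to produce if arbitrarily short excursions of the
control may have an effect of order one. For $\cA=[-1,1]$ and
$f(Z_t)=-(\sup_{s\le t}z_s^+)(\sup_{s\le t}z_s^-)$, one has $V=t-T$, and the
equation fails at the zero history. Property (S) excludes this mechanism for
point delays.
\end{remark}

\subsubsection{Failure at Generic Histories}

The defect is not confined to finite control sets or to special histories.

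\begin{theorem}[Failure on an Open Dense Set]\label{thm:dense}
Let $T>L_*$ and $\cA=[0,1]$. There is a running cost
$f\in C^\infty([0,T]\times\cA^{m+1})$ with the following property. For every
$t\in[0,T-L_*)$ there is a set $\mathcal G_t$ of histories, open and dense in
the supremum norm and containing the zero history, such that
$\cR(t,y,Z_t)>0$ for all $y\in\bR$ and $Z_t\in\mathcal G_t$.
\end{theorem}

\begin{proof}
\emph{Step 1: a sequence of problems.} For $L\in(L_*,T]$ and $t_0\in[0,T-L]$,
take the cost of Theorem~\ref{thm:above} for the horizon $L$, extend it by zero
and translate it by $t_0$. Call $[t_0,t_0+\eps)$ its \emph{active interval}.
Finitely many of these intervals cover $[0,T-L]$, so countably many cover
$[0,T-L_*)$. List the corresponding problems in a sequence in which each occurs
infinitely often. Denote their control sets, costs and active intervals by
$\cA_\nu$, $f_\nu$ and $B_\nu$.

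\emph{Step 2: convexification.} Let $\Sigma_\nu$ be the simplex whose vertices
are labelled by $\cA_\nu$. Extend each term of \eqref{eq:pair} bilinearly to
$\Sigma_\nu$. For a $\Sigma_\nu$-valued history $\zeta$, let $V_\nu(t,\zeta)$
be the infimum of the cost over measurable continuations. Let
$V_\nu^{\pi,\delta}(t,\zeta)\ge V_\nu(t,\zeta)$ be the infimum over those equal
to $\pi\in\Sigma_\nu$ on $[t,t+\delta)$.

No two times in an interval shorter than $\tau_1$ interact. As a function of
the control on such an interval, the cost is therefore a constant plus the
integral of a time-dependent linear form. Replacing the control there by the
first minimizing vertex does not increase the cost. Doing so on successive
intervals makes a continuation vertex-valued. Approximating in measure, we see
that $V_\nu$ is also the infimum over vertex-valued step continuations.

Now suppose that $\zeta$ is blank and $[t,t+\delta)\subset B_\nu$. Make the
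continuation vertex-valued after $t+\delta$. Since $\delta<\tau_1$, the cost is
affine in $\pi$, so we may also replace $\pi$ by a vertex without increasing
it. Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:mixed}
V_\nu^{\pi,\delta}(t,\zeta)\ge V_\nu(t,\zeta)+\delta .
\end{equation}

\emph{Step 3: one scalar control.} Choose inductively smooth maps
$\psi_\nu:\bR\to\Sigma_\nu$ with periods $d_\nu\le2^{-\nu}$. We require that
$\psi_\nu$ be blank near $0$, and that it take each vertex value on some
interval of length at least $2d_{\nu+1}$. By nesting these intervals, for any
finite list of vertices $a_\nu\in\cA_\nu$, $\nu\le N$, we find $a\in[0,1]$ with
$\psi_\nu(a)=a_\nu$ for all $\nu\le N$. Define
\[
f(s,\vec a)=\sum_{\nu\ge1}\lambda_\nu\,
f_\nu\big(s,\psi_\nu(a_0),\dots,\psi_\nu(a_m)\big),
\]
with $\lambda_\nu>0$ so small that the $\nu$-th term has $C^\nu$ norm at most
$2^{-\nu}$. Then $f\in C^\infty$.

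Near-optimal vertex-valued step continuations for the first $N$ problems can be
realized simultaneously by one step control in $[0,1]$. Letting $N\to\infty$
gives the first of the following inequalities, and the second holds term by
term:
\[
V(t,y,Z_t)\le\sum_\nu\lambda_\nu V_\nu(t,\psi_\nu\circ Z_t),\qquad
V^{a,\delta}(t,y,Z_t)\ge
\sum_\nu\lambda_\nu V_\nu^{\psi_\nu(a),\delta}(t,\psi_\nu\circ Z_t).
\]
By \eqref{eq:mixed}, $\cR(t,y,Z_t)\ge\lambda_\nu$ whenever $t\in B_\nu$ and
$\psi_\nu\circ Z_t$ is blank.

Let $\mathcal G_t$ consist of the histories whose range has its closure in the
interior of $\{\psi_\nu=\text{blank}\}$, for some $\nu$ with $t\in B_\nu$. This
set is open and contains the zero history. To see that it is dense, approximate
a c\`adl\`ag history uniformly by a step path. Then round its values down to
$d_\nu\bZ$, for a large $\nu$ with $t\in B_\nu$.
\end{proof}

By Theorem~\ref{thm:below}, the same value functional satisfies the equation in
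the Dini sense at every state with $T-L_*<t<T$.

\subsubsection{A Quadratic Example}\label{sec:quadratic}

We return to \eqref{eq:quadratic}, for which $L_*=1+\sqrt2$.

\begin{proposition}
For problem \eqref{eq:quadratic} at the zero history, $\cR=0$ if
$0<T-t<1+\sqrt2$, and $\cR\ge2/25$ if $T-t\ge1+\sqrt2$.
\end{proposition}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:below}. Let
$L=T-t\ge1+\sqrt2$, and measure time from $t$. Up to an additive constant, the
cost is
\[
Q(\al)=\sum_{\tau\in\{1,\sqrt2\}}\int_0^{L-\tau}(1+\al_u\al_{u+\tau})\,du\ \ge0 .
\]
Write $(\sqrt2-1)^{2j+1}=q\sqrt2-p$. Then $p$ and $q$ are odd. The control
$\al_u=(-1)^{\lfloor qu\rfloor}$ satisfies $\al_{u+1}=-\al_u$. It also
satisfies $\al_{u+\sqrt2}=-\al_u$ except on a fraction $q\sqrt2-p$ of each
interval $[k/q,(k+1)/q)$. Letting $j\to\infty$ shows that $\inf Q=0$.

Suppose now that $\al=a$ on $[0,\delta)$, where $\delta\le1$. The values
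$u<\delta$ give $Q(\al)\ge2\delta(1-|a|)$. For a second bound, let $R$ be
addition of $1$ modulo $1+\sqrt2$. Since $1+vv'\ge|v+v'|$ on $[-1,1]^2$,
\[
Q(\al)\ge\int_0^{1+\sqrt2}|\al_u+\al_{Ru}|\,du .
\]
Choose $\gamma=(3-2\sqrt2)^j$ with $\delta/12<\gamma\le\delta/2$, and write
$\gamma=p-q\sqrt2$. Now $p$ is odd and $q$ is even. Thus $N=p+q$ is odd,
$N\le p+q\sqrt2=1/\gamma$, and $R^Nu=u+\gamma$ on $[0,\gamma/2)$. For $u$ in
this interval, an alternating sum gives
\[
2|a|=|\al_u+\al_{R^Nu}|\le\sum_{i=0}^{N-1}|\al_{R^iu}+\al_{R^{i+1}u}| .
\]
The arcs $R^i[0,\gamma/2)$, $0\le i<N$, are disjoint. Indeed, if $0<i<N$ and
$|i-k(1+\sqrt2)|<1$, then $k$ and $i-k$ are positive, and
\[
|(i-k)-k\sqrt2|\ge\frac1{(i-k)+k\sqrt2}\ge\frac1{i\sqrt2}>\frac\gamma2 .
\]
Integrating over $[0,\gamma/2)$ yields $Q(\al)\ge|a|\gamma\ge|a|\delta/12$. We
conclude that
\[
Q(\al)\ge\delta\max\big\{2(1-|a|),\ |a|/12\big\}\ge\frac{2\delta}{25}.\qedhere
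\]
\end{proof}

\section{Conclusions}

For the class of problems in Section~\ref{sec:control}, we have found the range
in which the HJB equation of \cite{saporito} is the infinitesimal form of the
DPP. It holds for all data and all horizons if and only if the delays are
commensurate. Otherwise it holds for all data below a finite critical horizon,
and above that horizon it can fail even where the value functional is affine.
Failure requires a nonadditive coupling of the delayed controls.

Some cases remain open. When $T-t=L_*$ and $O(L_*)$ is infinite, we have proved
failure only for example \eqref{eq:quadratic}. The proof of
Theorem~\ref{thm:below} does not cover controlled volatility, for which a spike
variation moves the state by order $\sqrt\delta$. Finally,
Theorem~\ref{thm:dense} concerns generic histories for one running cost, and we
make no claim about generic running costs.

\end{document}
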